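# Parametric or Nonparametric under General Loss: Unbiased FIC Scores and Minimax Selection in the Limit Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can one choose between a parametric and a nonparametric estimator by estimating their risks when the loss is not squared error? We study this in the Gaussian limit experiment behind the focused information criterion (FIC), with known variances and bowl-shaped losses of moderate growth. For a locally correct model, all such losses have an unbiased FIC score if and only if the efficiency $e$ of the nonparametric estimator is at least one half. We determine the losses whose score is bowl-shaped at every efficiency; those with convex scores are the mixtures of linex losses. Suppose next that one choice must serve $m$ independent focus parameters with common variances, and that neither candidate is always best. The minimax regret is then $O(m^{-1/2})$ if and only if an unbiased score exists and obeys a variance bound. For squared error, the averaged FIC attains the exact asymptotic minimax constant. For $e<1/2$, the best exponent drops from $1/2$ to $e/\{2(1-e)\}$ for every bounded or Lipschitz loss that is not an entire function. For absolute error we find the exact order, including its logarithmic factor.

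**Key words and phrases:** Deconvolution, focused information criterion, linex loss, minimax regret, model selection.

## 1. Introduction

The focused information criterion of Claeskens and Hjort (2003) ranks models by the estimated risk of their estimators of a chosen focus parameter. Jullum and Hjort (2017) extended it to compare parametric models with the nonparametric alternative. They also gave an averaged version, the AFIC, for several focus parameters. See Claeskens and Hjort (2026) for a recent survey.

The central step is to estimate a squared bias without bias. In their concluding section, Jullum and Hjort observe that the linex loss can be treated too, while unbiased risk estimation is often harder for other losses. This leaves two questions. Which losses allow an unbiased score? And when there is none, is the choice between the estimators really harder, or has one method of making it merely broken down?

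FIC scores for other losses have been proposed by Claeskens, Croux and Van Kerckhoven (2006), Brownlees and Gallo (2008), and Zhang, Wan and Zhou (2012). For absolute error the usual recipe inserts an estimated bias into the risk formula. To our knowledge, this literature contains neither existence criteria for unbiased scores nor lower bounds for selection under such losses.

### 1.1. The limit experiment

Let $\widehat\mu_{\rm np}$ and $\widehat\mu_{\rm pm}$ be the nonparametric and parametric estimators of a focus parameter $\mu$. The second aims at a least false value $\mu_0$. Under the conditions of Jullum and Hjort (2017, Prop. 1), $\sqrt n(\widehat\mu_{\rm np}-\mu)$ and $\sqrt n(\widehat\mu_{\rm pm}-\mu_0)$ have a joint zero-mean normal limit, with variances $v_{\rm np}$, $v_{\rm pm}$ and covariance $v_{\rm c}$.

We write $\delta=\sqrt n(\mu_0-\mu)$ and treat the normal approximation as exact. The two scaled errors are then jointly normal variables $X$ and $X+D$, with

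$$
X\sim{\rm N}(0,v_{\rm np}),\qquad X+D\sim{\rm N}(\delta,v_{\rm pm}),\qquad D\sim{\rm N}(\delta,\kappa),\tag{1.1}
$$

where $\kappa=v_{\rm np}+v_{\rm pm}-2v_{\rm c}$. The discrepancy $D$ corresponds to $\sqrt n(\widehat\mu_{\rm pm}-\widehat\mu_{\rm np})$ and is observed. All results below concern (1.1).

One also observes $\vartheta+X$, where $\vartheta$ is the unknown local value of the focus parameter, but this does not help. Put $\beta={\rm Cov}(X,D)/\kappa$. On the subfamily $\vartheta=\beta\delta$, the variable $\vartheta+X$ equals $\beta D$ plus independent noise of known distribution. We therefore lose nothing by considering only functions of $D$, possibly randomised.

The decisive quantity is

$$
\tau=v_{\rm pm}/\kappa .
$$

For a locally correct model, one that holds up to terms of order $n^{-1/2}$, we have $v_{\rm c}=v_{\rm pm}$. Then $\tau=e/(1-e)$, where $e=v_{\rm pm}/v_{\rm np}$ is the efficiency of the nonparametric estimator. The threshold found below is $\tau=1$, that is, $e=1/2$.

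### 1.2. Motivating illustration

Suppose a quantile is to be estimated in each of $m$ populations under absolute error, and that one must decide whether to use a parametric model throughout. For the $\alpha$-quantile, with $z=\Phi^{-1}(\alpha)$, the efficiencies at the normal and exponential models are

$$
\frac{(1+z^2/2)\phi(z)^2}{\alpha(1-\alpha)}\qquad\text{and}\qquad\frac{(1-\alpha)\log^2(1-\alpha)}{\alpha}.
$$

Table 1 shows what our results say in these cases. The exponential model with the median, the winning combination in the life-length example of Jullum and Hjort, falls just below the threshold.

Table 1. Absolute error loss and locally correct models. The last column ignores logarithmic factors.

| Model | Quantile | $e$ | Unbiased score | Minimax regret |
|---|---|---|---|---|
| normal | 0.50 | 0.637 | yes | $m^{-0.5}$ |
| normal | 0.95 | 0.527 | yes | $m^{-0.5}$ |
| normal | 0.99 | 0.266 | no | $m^{-0.181}$ |
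| exponential | 0.50 | 0.480 | no | $m^{-0.462}$ |
| exponential | 0.80 | 0.648 | yes | $m^{-0.5}$ |
| exponential | 0.99 | 0.214 | no | $m^{-0.136}$ |

### 1.3. The present paper

Section 2 derives the threshold. This step is elementary. It applies the link between unbiased estimation for a normal mean and the backward heat equation, due to Kolmogorov (1950); see also Stefanski (1989).

Section 3 classifies the losses that have a well-behaved score at every efficiency. Its convex case is essentially Widder's (1963) representation of positive solutions of the heat equation for all negative times. The general case must allow a sign change at an unknown, moving point.

Section 4 shows that root-$m$ selection requires an unbiased score, and finds the minimax constant. The duality used there is that of van der Vaart (1991). Zhang (2005) gave related information bounds for estimating sums of random variables, and the constant $0.170$ is familiar from treatment choice (Hirano and Porter (2009)).

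Section 5 finds the regret below the threshold. Estimating an average of absolute normal means, which corresponds to $\tau=0$, has only logarithmic rates (Lepski, Nemirovski and Spokoiny (1999); Cai and Low (2011)). We use the two-prior method of those papers, and Fourier truncation as in Butucea and Comte (2009). Similar changes of exponent occur in population recovery and unseen species problems (Polyanskiy, Suresh and Wu (2017); Polyanskiy and Wu (2019)). Our problem requires only the sign of a risk difference, so lower bounds for estimation do not carry over. The priors must straddle the boundary at which the two risks agree, and this constraint enters the logarithmic factor.

Section 6 gives concluding remarks. The longer proofs follow in the supplementary material.

## 2. Derivation of the FIC for a General Loss

Write $\phi_t$ for the ${\rm N}(0,t)$ density. The following conditions are assumed throughout.

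(C0) The variances $v_{\rm np}$, $v_{\rm pm}$ and $\kappa$ are positive and known.

(C1) The loss $L$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. It is continuous and zero at the origin, and is not identically zero on either half-line. Also, $L(x)=O(\exp(\varepsilon x^2))$ for every $\varepsilon>0$.

The two risks are

$$
r_{\rm np}=(L*\phi_{v_{\rm np}})(0)\qquad\text{and}\qquad r(\delta)=(L*\phi_{v_{\rm pm}})(\delta).
$$

Only the second is unknown. An *unbiased score* is a function $f$ with ${\rm E}_\delta|f(D)|<\infty$ and ${\rm E}_\delta f(D)=r(\delta)$ for every $\delta$. By completeness it is unique up to null sets. The FIC selects the parametric model when $f(D)\le r_{\rm np}$.

We call $L$ *entire* if it is the restriction of an entire function. By (C1), it suffices that $L$ agrees with such a function almost everywhere.

**Proposition 1.** *If $\tau\ge1$, then $f=L*\phi_{v_{\rm pm}-\kappa}$ is an unbiased score, where $f=L$ for $\tau=1$. If $\tau<1$, any unbiased score satisfies*

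$$
L=f*\phi_{\kappa-v_{\rm pm}},\tag{2.1}
$$

*so none exists unless $L$ is entire.*

*Proof.* The first claim follows because variances add under convolution. For the second, the integrability of $f$ makes $\widetilde L=f*\phi_{\kappa-v_{\rm pm}}$ entire. By Fubini's theorem, $\widetilde L*\phi_{v_{\rm pm}}=f*\phi_\kappa=L*\phi_{v_{\rm pm}}$. Completeness gives $\widetilde L=L$ almost everywhere, and hence everywhere. ∎

Thus absolute error, the check loss, Huber's loss and the loss $\mathbf 1_{\{|x|>a\}}$ have unbiased scores exactly when $\tau\ge1$. For absolute error and $\tau>1$ the score is

$$
f(D)=D\{2\Phi(D/d)-1\}+2d\,\phi(D/d),\qquad d=(v_{\rm pm}-\kappa)^{1/2}.
$$

## 3. Losses That Work at Every Efficiency

An unbiased score need not be sensible. With $t=\kappa-v_{\rm pm}>0$, the loss $x^4$ has the score $D^4-6tD^2+3t^2$. This rates the parametric model more highly at a moderate discrepancy than at none.

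We call a score *bowl-shaped* if it is nonincreasing to the left of some point of $[-\infty,\infty]$ and nondecreasing to its right. For real $a$ and $c$, define

$$
\ell_{a,c}(x)=\int_0^x\!\!\int_0^y\exp\{au+c(y-u)\}\,{\rm d}u\,{\rm d}y.
$$

Then $\ell_{0,0}(x)=x^2/2$, while $\ell_{a,0}(x)=\{\exp(ax)-1-ax\}/a^2$ is the linex loss. Another member is $\ell_{2,1}(x)=\{\exp(x)-1\}^2/2$.

**Proposition 2.** *Fix $v_{\rm pm}$. A loss satisfying* (C1) *has a bowl-shaped unbiased score for every $\kappa>0$ if and only if*

$$
L(x)=\int\ell_{a,c}(x)\,{\rm d}\nu(a)\tag{3.1}
$$

*for some real $c$ and some finite positive measure $\nu$. The score is convex for every $\kappa$ if and only if* (3.1) *holds with $c=0$. If $L$ is symmetric and of the form* (3.1)*, one may take $c=0$ and $\nu$ symmetric.*

The two losses named by Jullum and Hjort thus generate, by mixing, all losses that have a convex score at every efficiency.

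**Remark 1.** *The level 0.157 is extreme.* Jullum and Hjort (2017, Remark 1) found that their FIC rejects a correct model with limiting probability $\Pr(\chi^2_1>2)\doteq0.157$. Let $L$ be symmetric and of the form (3.1), and let $v_{\rm np}=v_{\rm pm}+\kappa$. With $t=\kappa-v_{\rm pm}$, the score constructed in Section S1 satisfies

$$
f(x)-r_{\rm np}=\int\exp(-a^2t/2)\,\frac{\cosh(ax)-\exp(a^2\kappa)}{a^2}\,{\rm d}\nu(a),
$$

where the integrand at $a=0$ is read as a limit. Since $\cosh y<\exp(y^2/2)$ for $y\ne0$, the model is accepted whenever $D^2\le2\kappa$. The acceptance interval is strictly longer unless $\nu$ is concentrated at zero. The implied level is therefore at most 0.157 in this class, with equality only for squared error.

## 4. Averaged FIC and Minimax Selection

Consider $m$ independent copies of (1.1), with common variances and arbitrary biases $\delta_1,\dots,\delta_m$. One of the two candidates is to be used for all $m$ focus parameters. The difference between their average risks is

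$$
\Lambda=\frac1m\sum_{i=1}^m\rho(\delta_i),\qquad\text{where }\rho=r-r_{\rm np}.
$$

The choice is nontrivial under the following condition.

(C2) The function $\rho$ takes both positive and negative values.

For symmetric losses, (C2) holds whenever $v_{\rm pm}<v_{\rm np}$.

A selection rule is a function $\psi(D_1,\dots,D_m)\in[0,1]$, the probability of choosing the parametric model. Its regret is $|\Lambda|$ times the probability of choosing the candidate with the larger risk. The minimax regret is

$$
R_m=\inf_\psi\ \sup_{\delta_1,\dots,\delta_m}\ {\rm E}\{\Lambda^+\psi+\Lambda^-(1-\psi)\}.
$$

When an unbiased score $f$ exists, the AFIC selects the parametric model if $m^{-1}\sum_if(D_i)\le r_{\rm np}$. Let $R_m^{\rm AFIC}$ be its largest regret. Put $s(\delta)={\rm Var}_\delta f(D)$ and

$$
\sigma^2=\sup\Big\{\int s\,{\rm d}\pi:\ \int\rho\,{\rm d}\pi=0\Big\},\tag{4.1}
$$

where $\pi$ ranges over finitely supported probability measures. If there is no unbiased score, put $\sigma=\infty$. Let $\gamma_0=\max_{x>0}x\Phi(-x)\doteq0.170$.

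**Proposition 3.** *Assume* (C0)–(C2).

*(i) We have $\liminf_m\sqrt m\,R_m\ge\gamma_0\sigma$.*

*(ii) The constant $\sigma$ is finite if and only if an unbiased score exists and $s\le C(1+r)$ for some $C$. In that case $\limsup_m\sqrt m\,R_m^{\rm AFIC}\le\sigma/2$.*

*(iii) If $L(x)=x^2$, or if there is a bounded or Lipschitz unbiased score, then*

$$
\lim_m\sqrt m\,R_m=\lim_m\sqrt m\,R_m^{\rm AFIC}=\gamma_0\sigma<\infty.
$$

So if any rule at all has regret $O(m^{-1/2})$, then an unbiased score exists and the AFIC has regret of that order too.

By Proposition 1, part (iii) covers every bounded or Lipschitz loss when $\tau\ge1$. For squared error it holds at every $\tau$, with

$$
\sigma^2=2\kappa^2+4\kappa(v_{\rm np}-v_{\rm pm}).
$$

Under (C2), truncating the estimated squared bias at zero does not alter the choice (Jullum and Hjort (2017, Sec. 5.2)). Their AFIC with equal weights is hence asymptotically minimax in this experiment.

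**Corollary 1.** *Suppose $L$ has a bowl-shaped unbiased score for every $\kappa$, and that $R_m=O(m^{-1/2})$ for one set of variances satisfying* (C2)*. Then $L$ is a multiple of squared error.*

**Remark 2.** *Plug-in scores are inconsistent here.* For a symmetric loss and a locally correct model, the plug-in score $r(D)$ has mean $(L*\phi_{v_{\rm np}})(\delta)$. This exceeds $r_{\rm np}$ for all $\delta\ne0$. If all $\delta_i$ equal one small nonzero number, the averaged plug-in score selects the nonparametric estimator with probability tending to one, although the parametric one is better.

## 5. Performance Below the Threshold

For $\tau<1$ and a loss that is not entire, Propositions 1 and 3 give $\sqrt m\,R_m\to\infty$. The next result says how much is lost.

**Proposition 4.** *Assume* (C0)–(C2) *and $\tau<1$.*

*(i) If $L$ is bounded or Lipschitz, then $R_m=O(m^{-\tau/2})$.*

*(ii) If $L$ is not entire, then $\limsup_m m^{\gamma/2}R_m=\infty$ for every $\gamma>\tau$.*

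*(iii) If $L(x)=|x|$, then*

$$
R_m\asymp m^{-\tau/2}(\log m)^{\tau/4-2}\qquad\text{as }m\to\infty,
$$

*with constants depending only on the variances.*

As an example in which (1.1) is exact, let each population supply $k$ independent normal variables of unit variance. The focus is the mean of the first, and the parametric model says that all $k$ means agree. Then $e=1/k$. Under absolute error, the decision whether to pool has minimax regret of order $m^{-1/2}$ for $k=2$, but of order $m^{-1/4}(\log m)^{-15/8}$ for $k=3$. Under squared error the order is $m^{-1/2}$ for every $k$.

## 6. Concluding Remarks

Our results are for the limit experiment. We have not treated estimated variances, or the case where $m$ grows together with the sample sizes in a non-Gaussian model. Dependent focus parameters, such as several quantiles of one distribution, are also outside the analysis of Sections 4 and 5.

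The lower bounds concern the decision the AFIC is built for, namely which of the two candidates has the smaller average risk. They place no limit on the risk of estimators that average the candidates, or that choose separately for each focus parameter.

## Supplementary Material

Constants $C$ may change from line to line. In Sections S2 and S3 we take $\kappa=1$, so that $v_{\rm pm}=\tau$. This is achieved by rescaling and replacing $L(x)$ by $L(\sqrt\kappa\,x)$.

### S1. Proof of Proposition 2

*Necessity.* For $t=\kappa-v_{\rm pm}>0$, let $f_t$ be the bowl-shaped score and $z_t$ its turning point. By (2.1), $L=f_t*\phi_t$. Hence $L$ is smooth and $L(0)=L'(0)=0$. Since $L$ is not monotone, $z_t$ is finite.

The distribution $(y-z_t)f_t'(y)$ is a nonnegative measure $M_t$. This is clear when $f_t$ is bounded below, and follows in general by truncating $f_t$ from below. We have

$$
(y-z_t)\phi_t(x-y)=(x-z_t)\phi_t(x-y)+t\phi_t'(x-y),
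$$

so integration by parts gives

$$
\int\phi_t(x-y)\,{\rm d}M_t(y)=(x-z_t)L'(x)+tL''(x).
$$

To justify this, insert smooth cutoffs increasing to one. Use monotone convergence on the left. On the right use dominated convergence, which applies because ${\rm E}_0|f_t(D)|<\infty$ and $t<\kappa$.

With $c_t=z_t/t$ the identity becomes

$$
\exp\Big(\frac{x^2}{2t}\Big)\Big\{L''(x)+\Big(\frac xt-c_t\Big)L'(x)\Big\}=\int\exp(ax)\,{\rm d}\nu_t(a),\tag{S.1}
$$

where $\nu_t$ is the image of $t^{-1}\phi_t(y)\,{\rm d}M_t(y)$ under $a=y/t$. The right side is nonnegative and $L'$ takes both signs. Therefore $c_t$ stays bounded as $t\to\infty$.

Take a sequence along which $c_t\to c$. The left side of (S.1) then converges for every $x$, so each exponential moment of $\nu_t$ is bounded. A subsequence of the $\nu_t$ thus converges weakly to a finite measure $\nu$, and its exponential moments converge too. Hence

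$$
L''(x)-cL'(x)=\int\exp(ax)\,{\rm d}\nu(a).
$$

Solving this with $L(0)=L'(0)=0$ gives (3.1).

If the scores are convex, the same argument with $M_t=f_t''$ shows that $\exp\{x^2/(2t)\}L''(x)$ is the transform of a positive measure. This gives $c=0$. If $L$ is symmetric, uniqueness makes $f_t$ even almost everywhere, so we may take $z_t=0$. Then $c=0$, and $\nu$ is symmetric because $L''$ is even.

*Sufficiency.* Let $t=\kappa-v_{\rm pm}$, now of either sign. Let $\ell^t_{a,c}(x)$ be the second divided difference of $z\mapsto\exp(zx-z^2t/2)$ at the nodes $0,c,a$.

The operator $\partial_x^2-c\,\partial_x$ multiplies this exponential by $z(z-c)$. Consequently

$$
(\partial_x^2-c\,\partial_x)\ell^t_{a,c}(x)=\exp(ax-a^2t/2)>0.\tag{S.2}
$$

For $t=0$ the function and its derivative vanish at $x=0$, so $\ell^0_{a,c}=\ell_{a,c}$.

By the Hermite–Genocchi formula, a second divided difference is the integral of the second derivative against a positive measure of mass $1/2$ depending only on the nodes. Mixing these measures over $\nu$ gives a finite measure $Q$ with

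$$
L(x)=x^2\int\exp(zx)\,{\rm d}Q(z).\tag{S.3}
$$

Define

$$
f(x)=\int\ell^t_{a,c}(x)\,{\rm d}\nu(a)=\int\{(x-zt)^2-t\}\exp(zx-z^2t/2)\,{\rm d}Q(z).
$$

The last integral converges absolutely. For $t>0$ its integrand is bounded in $z$. For $t\le0$ the integrand is nonnegative and the integral is $(L*\phi_{-t})(x)$.

Write $v=v_{\rm pm}$. At $x=D$, the integrand has expectation

$$
\{(\delta+zv)^2+v\}\exp(z\delta+z^2v/2),
$$

and its absolute expectation is at most $\max\{1,(\kappa+|t|)/v\}$ times as large. By (S.3), the displayed expression integrates against $Q$ to $r(\delta)<\infty$. Hence $f$ is an unbiased score.

By (S.2), each $\ell^t_{a,c}$ is a convex function of the increasing variable $\int_0^x\exp(cy)\,{\rm d}y$. The same is then true of $f$. So $f$ is bowl-shaped, and it is convex when $c=0$. ∎

### S2. Proofs of Proposition 3 and Corollary 1

*Part (i).* Suppose $R=\liminf\sqrt m\,R_m$ is finite. Along a subsequence, take rules $\psi_m$ whose largest regret is $\{R+o(1)\}/\sqrt m$. We shall construct an unbiased score with $\sigma\le R/\gamma_0$.

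Let $\pi$ be any probability measure with compact, infinite support and $\int\rho\,{\rm d}\pi=0$. Such measures exist by (C2). Draw the $\delta_i$ independently from $\pi$. Let $u$ be bounded, centred under $\pi$, and linearly independent of $\rho$ in $L^2(\pi)$. Put $w=(\rho,u)^{\rm t}$ and

$$
\Sigma={\rm Var}\,w(\delta),\qquad\Sigma_0={\rm Var}\,{\rm E}\{w(\delta)\mid D\}.
$$

The matrix $\Sigma_0$ is positive definite, since convolution with $\phi_1$ is injective on finite signed measures. So is $\Sigma-\Sigma_0$, since every posterior is equivalent to $\pi$.

Define

$$
N_m=m^{-1/2}\sum_iw(\delta_i),\qquad M_m={\rm E}(N_m\mid D_1,\dots,D_m).
$$

The first coordinate of $N_m$ is $\sqrt m\Lambda$, and $M_m$ tends in distribution to ${\rm N}_2(0,\Sigma_0)$. Given the data, the $w(\delta_i)$ are independent and bounded. Their average conditional covariance tends to $\Sigma-\Sigma_0$ almost surely. The conditional law of $N_m-M_m$ therefore tends to ${\rm N}_2(0,\Sigma-\Sigma_0)$.

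Along a further subsequence, $(N_m,M_m,\psi_m)$ thus converges in distribution to some $(N,M,\psi)$, where $N-M$ is normal and independent of $(M,\psi)$. In particular, ${\rm E}(\psi\mid M,N)$ is a function $\bar\psi$ of $M$ alone. Given $N=z$,

$$
\Sigma\Sigma_0^{-1}M\sim{\rm N}_2(z,\Gamma),\qquad\Gamma=\Sigma\Sigma_0^{-1}\Sigma-\Sigma,
$$

and $\Gamma$ is positive definite.

Multiply the regret bound for $\psi_m$ by $g(N_m)$, where $g\ge0$ is continuous with compact support. Take expectations and pass to the limit. As $g$ is arbitrary,

$$
z_1^+\,{\rm E}(\bar\psi\mid N=z)+z_1^-\,{\rm E}(1-\bar\psi\mid N=z)\le R
$$

for almost every $z$, and by continuity for every $z$.

Apply this at $z=\pm x\,\Gamma(1,0)^{\rm t}/\Gamma_{11}^{1/2}$. These points have Mahalanobis distance $2x$. By the Neyman–Pearson lemma, the two error probabilities sum to at least $2\Phi(-x)$. Maximising over $x$ gives $R\ge\gamma_0\Gamma_{11}^{1/2}$.

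The Cauchy–Schwarz inequality gives $\Gamma_{11}\ge\Sigma_{12}^2/(\Sigma_0)_{22}-\Sigma_{11}$. Therefore

$$
\{{\rm E}\,\rho(\delta)u(\delta)\}^2\le K^2\,{\rm E}\big[{\rm E}\{u(\delta)\mid D\}^2\big],\qquad K^2=\frac{R^2}{\gamma_0^2}+\int\rho^2\,{\rm d}\pi.\tag{S.4}
$$

By continuity, (S.4) holds for all bounded centred $u$.

The map ${\rm E}\{u(\delta)\mid D\}\mapsto{\rm E}\,\rho(\delta)u(\delta)$ is thus a linear functional of norm at most $K$. By the Riesz theorem, it is represented by a centred variable $f_0(D)$ with ${\rm E}f_0(D)^2\le K^2$. This means that ${\rm E}_\delta f_0(D)=\rho(\delta)$ for $\pi$-almost every $\delta$.

The marginal density of $D$ is at least $C^{-1}\exp(-x^2/2-C|x|)$. By the Cauchy–Schwarz inequality, ${\rm E}_\delta|f_0(D)|$ is then finite for every real $\delta$. Both ${\rm E}_\delta f_0(D)$ and $\rho(\delta)$ are entire, and they agree on the support of $\pi$, which has an accumulation point. So they agree everywhere, and $f=f_0+r_{\rm np}$ is an unbiased score. Moreover,

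$$
\int s\,{\rm d}\pi={\rm E}f_0(D)^2-\int\rho^2\,{\rm d}\pi\le R^2/\gamma_0^2 .
$$

By uniqueness, $f$ does not depend on $\pi$. For a finitely supported $\pi'$ as in (4.1), apply the last bound to $(1-\varepsilon)\pi'+\varepsilon\pi$ and let $\varepsilon\to0$. This gives $\sigma\le R/\gamma_0$.

*Part (ii).* If $s\le C(1+r)$, then $\sigma^2\le C(1+r_{\rm np})$. Conversely, let $\sigma$ be finite. When $\rho(\delta)>0>\rho(\delta')$, the two-point measure in (4.1) gives

$$
\frac{s(\delta)-\sigma^2}{\rho(\delta)}\le\frac{\sigma^2-s(\delta')}{-\rho(\delta')}.
$$

Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Since also $s\le\sigma^2$ where $\rho=0$, we obtain

$$
s\le\sigma^2+\lambda\rho\quad\text{everywhere}.\tag{S.5}
$$

This proves the equivalence.

Now put $x=\sqrt m|\Lambda|$ and $\bar s=m^{-1}\sum_is(\delta_i)$. By (S.5), $\bar s\le\sigma^2+|\lambda|x/\sqrt m$. By Cantelli's inequality, $\sqrt m$ times the regret of the AFIC is at most

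$$
\frac{x\bar s}{\bar s+x^2}\le\min\Big(\frac{\bar s^{1/2}}2,\ \frac{\bar s}x\Big).\tag{S.6}
$$

This is uniformly $o(1)$ for $x>m^{1/4}$, and at most $\sigma/2+o(1)$ for $x\le m^{1/4}$.

*Part (iii).* In each case $\sigma$ is finite by (ii). Fix $\varepsilon>0$. By (S.6), the scaled regret is at most $\varepsilon/2+o(1)$ unless $x\le m^{1/4}$ and $\bar s\ge\varepsilon^2$, so assume both.

If $f$ is bounded or Lipschitz, the third absolute central moments of the $f(D_i)$ are bounded. For squared error, the law of $\sum_iD_i^2$ depends only on $\sum_i\delta_i^2$. We may then take the $\delta_i$ equal, and hence bounded, and the same conclusion holds. The Berry–Esseen theorem now bounds the scaled regret by

$$
x\{\Phi(-x/\bar s^{1/2})+C\varepsilon^{-3}m^{-1/2}\}\le\gamma_0\sigma+o(1).
$$

Let $\varepsilon\to0$ and combine with (i). ∎

*Proof of Corollary 1.* By Proposition 3, $s\le C(1+r)$. Since $r'(\delta)={\rm Cov}_\delta\{f(D),D\}$, we have $(r')^2\le s$. Thus $(1+r)^{1/2}$ is Lipschitz, and $r(\delta)=O(\delta^2)$ as $|\delta|\to\infty$. Condition (C1) gives $L\le2r$. The integral in (S.3) is therefore bounded as $x\to\pm\infty$, which forces $Q$ to be concentrated at zero. ∎

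### S3. Proof of Proposition 4

The upper bounds use rules that select by the sign of $\widehat\Lambda=m^{-1}\sum_if(D_i)-r_{\rm np}$, for a slightly biased $f$. A wrong choice then implies $|\widehat\Lambda-\Lambda|\ge|\Lambda|$. The lower bounds use the following lemma.

**Lemma 1.** *Let $\pi_0$ and $\pi_0\pm\eta$ be probability measures, with $\int\rho\,{\rm d}\pi_0=0$ and $V=\int\rho^2\,{\rm d}\pi_0<\infty$. If*

$$
\int\frac{(\eta*\phi_1)^2}{\pi_0*\phi_1}\,{\rm d}x\le\frac1{5m},\tag{S.7}
$$

*then $R_m\ge\frac14|\int r\,{\rm d}\eta|-(2V/m)^{1/2}$.*

*Proof.* Draw the $\delta_i$ independently from $\pi_0+\eta$, or from $\pi_0-\eta$. Each resulting law of the data has chi-squared divergence at most $\exp(1/5)-1<1/4$ from the law under $\pi_0$. The two laws are therefore within total variation distance $1/2$. Any test between them has average error probability at least $1/4$.

The two prior means of $\Lambda$ are $\pm\int r\,{\rm d}\eta$. Replacing $\Lambda$ by its mean changes the average regret by at most its prior standard deviation, which is at most $(2V/m)^{1/2}$. ∎

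*Part (i).* Let $\Omega^2=\log m$. Fix a smooth function $k$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $K(\omega)=k(\Omega(|\omega|-\Omega))$. Let $p$ and $q$ be the Schwartz functions with Fourier transforms

$$
\widehat p(\omega)=\exp\{(1-\tau)\omega^2/2\}K(\omega),\qquad\widehat q(\omega)=\exp(-\tau\omega^2/2)\{1-K(\omega)\}.
$$

Then $p*\phi_1+q=\phi_\tau$, so $f=L*p$ has bias $-L*q$.

Carlson's inequality states that $\|p\|_1^2\le C\|\widehat p\|_2\|\widehat p\,'\|_2$. Direct integration gives

$$
\|\widehat p\|_2^2\le C\Omega^{-1}\exp\{(1-\tau)\Omega^2\},\qquad\|\widehat p\,'\|_2^2\le C\Omega\exp\{(1-\tau)\Omega^2\}.
$$

Hence $\|p\|_1\le Cm^{(1-\tau)/2}$. In the same way $\|q\|_1\le Cm^{-\tau/2}$. This last bound also holds for the primitive $q_1$ of $q$ that vanishes at infinity, whose transform is a constant multiple of $\widehat q(\omega)/\omega$.

If $L$ is bounded, then $|f|\le C\|p\|_1$ and $|L*q|\le C\|q\|_1$. If $L$ is Lipschitz, then $|f'|\le C\|p\|_1$ and $|L*q|=|L'*q_1|\le C\|q_1\|_1$. In both cases the regret is at most

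$$
{\rm E}|\widehat\Lambda-\Lambda|\le Cm^{-\tau/2}+Cm^{-1/2}m^{(1-\tau)/2}\le Cm^{-\tau/2}.
$$

*Part (ii).* Suppose $R_m=O(m^{-\gamma/2})$, where we may assume $\tau<\gamma\le1$. Fix $T$ so large that

$$
\frac{\gamma}{T+1}>\frac{\tau}{T+\tau}.\tag{S.8}
$$

By (C2), there is a mixture $\pi_0$ of ${\rm N}(0,T)$, with weight $w>0$, and a point mass, such that $\int\rho\,{\rm d}\pi_0=0$. Its $V$ is finite by (C1). For $\Omega\ge1$ and any phase $\theta$, put

$$
{\rm d}\eta(x)=\frac w5\{\cos(\Omega x+\theta)-\exp(-T\Omega^2/2)\cos\theta\}\phi_T(x)\,{\rm d}x.
$$

Then $\pi_0\pm\eta$ are probability measures, and

$$
|\eta*\phi_1|\le\frac{2w}5\exp\Big\{-\frac{T\Omega^2}{2(T+1)}\Big\}\phi_{T+1}.
$$

So (S.7) holds with $m=\lfloor\exp\{T\Omega^2/(T+1)\}\rfloor$. Lemma 1, applied with two phases, gives

$$
\Big|\int r(x)\exp(i\Omega x)\phi_T(x)\,{\rm d}x\Big|\le C(R_m+m^{-1/2})\le C\exp\Big\{-\frac{\gamma T\Omega^2}{2(T+1)}\Big\}.
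$$

Let $H$ be the Fourier transform of $L\phi_{T+\tau}$. The integral on the left is ${\rm E}\{L(\delta+Z)\exp(i\Omega\delta)\}$, with $\delta\sim{\rm N}(0,T)$ and $Z\sim{\rm N}(0,\tau)$ independent. Conditioning on $\delta+Z$ shows that its modulus is

$$
\Big|H\Big(\frac{T\Omega}{T+\tau}\Big)\Big|\exp\Big\{-\frac{\tau T\Omega^2}{2(T+\tau)}\Big\}.
$$

By (S.8), $|H(\omega)|\le C\exp(-\varepsilon\omega^2)$ for some $\varepsilon>0$. Fourier inversion then shows that $L$ is entire.

*Part (iii): notation.* Define $\Omega$ by $\Omega\exp(\Omega^2)=m$, and put

$$
A=\Omega^{-3}\exp\{(1-\tau)\Omega^2/2\},\qquad B=\Omega^{-3}\exp(-\tau\Omega^2/2),\qquad\varepsilon_m=B/\Omega.
$$

Then $\varepsilon_m\asymp m^{-\tau/2}(\log m)^{\tau/4-2}$. Also $A^2/(\Omega m)=\varepsilon_m^2$ and $\Omega/m=o(\varepsilon_m^2)$. For absolute error,

$$
r(x)=\frac2\pi\int_0^\infty\frac{1-\cos(\omega x)\exp(-\tau\omega^2/2)}{\omega^2}\,{\rm d}\omega.\tag{S.9}
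$$

*Part (iii): upper bound.* Near the decision boundary the average of the $|\delta_i|$ is bounded. We exploit this by making both bias and variance small near the origin.

Let $k(y)$ equal $1$ for $y\le0$, $k_1$ on $(0,1]$, $k_2$ on $(1,2]$, and $0$ for $y>2$. Choose $k_1,k_2$ so that

$$
\int_0^\infty\exp(-\tau y)\{1-k(y)\}\,{\rm d}y=0,\qquad\int_{-\infty}^\infty\exp\{(1-\tau)y\}k(y)\,{\rm d}y=0.\tag{S.10}
$$

This linear system is nonsingular because $\exp(-\tau)\ne\exp(1-\tau)$. Put $K(\omega)=k(\Omega(\omega-\Omega))$ and

$$
f(x)=\frac2\pi\int_0^\infty\frac{1-\cos(\omega x)\exp\{(1-\tau)\omega^2/2\}K(\omega)}{\omega^2}\,{\rm d}\omega.
$$

By (S.9), the bias of $f(D)$ is

$$
\frac2\pi\int_\Omega^\infty\cos(\omega\delta)\exp(-\tau\omega^2/2)\{1-K(\omega)\}\,\omega^{-2}\,{\rm d}\omega.
$$

Substitute $\omega=\Omega+y/\Omega$. The measure $\exp(-\tau\omega^2/2)\omega^{-2}\,{\rm d}\omega$ becomes $B\exp(-\tau y)\{1+O((1+y^2)/\Omega^2)\}\,{\rm d}y$. The bias is hence at most

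$$
CB\Big\{\Big|\int_0^\infty\exp(iy\delta/\Omega-\tau y)\{1-k(y)\}\,{\rm d}y\Big|+\Omega^{-2}\Big\}\le CB\,\frac{1+|\delta|}{\Omega}
$$

in absolute value, where we used the first equation in (S.10).

For the variance, write $f=f_1-f_2$, with

$$
f_2(x)=\frac2\pi\int_1^\infty\cos(\omega x)\exp\{(1-\tau)\omega^2/2\}K(\omega)\,\omega^{-2}\,{\rm d}\omega.
$$

The function $f_1$ does not depend on $m$. It is Lipschitz, because the sine integral is bounded.

In $f_2$, frequencies below $\Omega/2$ contribute $o(A/\Omega^2)$. On the remaining range $-\Omega^2/2\le y\le2$, the same substitution turns $\exp\{(1-\tau)\omega^2/2\}\omega^{-2}\,{\rm d}\omega$ into

$$
A\big[\exp\{(1-\tau)y\}+O\big(\Omega^{-2}(1+y^2)\exp\{(1-\tau)y/2\}\big)\big]\,{\rm d}y.
$$

The second equation in (S.10) now gives $|f_2(x)|\le CA\min\{1,(1+|x|)/\Omega\}$. Therefore

$$
{\rm Var}_\delta f(D)\le C+CA^2(1+|\delta|)/\Omega.
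$$

Since $|\delta|\le r(\delta)$, the average of the $|\delta_i|$ is at most $r_{\rm np}+|\Lambda|$. It follows that

$$
|{\rm E}\widehat\Lambda-\Lambda|\le C\varepsilon_m(1+|\Lambda|),\qquad{\rm Var}\,\widehat\Lambda\le C\varepsilon_m^2(1+|\Lambda|).
$$

If $|\Lambda|\le4C\varepsilon_m$, the regret is at most $4C\varepsilon_m$. Otherwise the bias is at most $|\Lambda|/2$ for large $m$. Chebyshev's inequality then bounds the regret by $4C\varepsilon_m^2(1+|\Lambda|)/|\Lambda|$, which is $O(\varepsilon_m)$.

*Part (iii): lower bound.* Take probability densities $h_0(x)\propto(1+x^2)^{-2}$ and $h(x)\propto\{\sin(x/4)/x\}^4$. The Fourier transform $\widehat h$ is continuous, nonnegative and supported on $[-1,1]$. The function $h$ is entire, and $|h(x)|+|h(x+i)|\le Ch_0(x)$ for real $x$.

Let $\pi_0$ put mass $1-w$ at zero and spread mass $w$ with density $g_\Omega(x)=h_0(x/\Omega)/\Omega$. Choose $w$ so that $\int\rho\,{\rm d}\pi_0=0$. Here $\rho(0)<0$ by (C2), and $\int\rho\,g_\Omega\asymp\Omega$. So $w\asymp1/\Omega$, and $V=O(\Omega)$. For a small constant $a>0$, put

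$$
{\rm d}\eta(x)=aw\,\Omega^{-1}h(x/\Omega)\cos(\Omega x)\,{\rm d}x.
$$

For large $m$ this has total mass $aw\widehat h(\Omega^2)=0$, and $\pi_0\pm\eta$ are probability measures.

Shifting the contour of integration by $i\Omega$ gives

$$
\int h\Big(\frac y\Omega\Big)\exp(i\Omega y)\phi_1(x-y)\,{\rm d}y=\exp\Big(i\Omega x-\frac{\Omega^2}2\Big)\int h\Big(\frac{x+z}\Omega+i\Big)\phi_1(z)\,{\rm d}z.
$$

Hence $|\eta*\phi_1|\le Caw\exp(-\Omega^2/2)\,g_\Omega*\phi_1$. The left side of (S.7) is thus at most $Ca^2w\exp(-\Omega^2)\le Ca^2/m$, and (S.7) holds when $a$ is small enough.

Finally, (S.9) and Fubini's theorem give

$$
\Big|\int r\,{\rm d}\eta\Big|=\frac{aw}\pi\int_0^\infty\widehat h(\Omega(\omega-\Omega))\exp(-\tau\omega^2/2)\,\omega^{-2}\,{\rm d}\omega\asymp wB\asymp\varepsilon_m.
$$

Since $(V/m)^{1/2}=o(\varepsilon_m)$, Lemma 1 yields $R_m\ge\varepsilon_m/C$ for all large $m$. ∎
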